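# A Linear Time Exact Algorithm for Maximum Quartet Consistency on Error-Free Random Samples of Size $Cn^2\log n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum quartet consistency asks for a tree on $n$ taxa that agrees with as many given four-taxon trees as possible. It is NP-hard even when some tree agrees with all of them. Snir and Yuster considered $m$ error-free quartets sampled uniformly from an unknown tree. They showed how to satisfy a $1-\epsilon$ fraction of them in linear time when $m\ge C(\epsilon)n^2\log n$. Later work reduced the sample size, but also gave only an approximation.

We show that in this model the problem can be solved exactly. There is an absolute constant $C$ such that, for $m\ge Cn^2\log n$, a randomized $O(m)$ time algorithm finds with high probability a tree satisfying *every* sampled quartet. Such a sample is in general far too small to determine the unknown tree. For smaller error-free uniform samples we obtain an exact algorithm with running time $O(m)+2^{O(n^2\log^2n/m)}n^{O(1)}$. We also satisfy a $1-\epsilon$ fraction of such a sample whenever $m\ge C\epsilon^{-2/3}n\log n$, in time $O(m+n\log^5n)$, independent of $\epsilon$.

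**keywords:** phylogenetic reconstruction, quartet amalgamation, average-case complexity.

## 1 Introduction

A common way to build a large phylogeny is to infer trees on small sets of taxa and then merge them. If the small trees are rooted, an algorithm of Aho et al. [1] finds a tree agreeing with all of them whenever one exists. For unrooted trees on four taxa, called quartets, the same decision problem is NP-complete [16]. The optimization version is *maximum quartet consistency* (MQC). A random tree satisfies a third of the quartets in expectation, and under the Unique Games Conjecture this ratio cannot be improved in polynomial time [5]. Complete inputs admit an approximation scheme [10].

In *sampled-MQC* the input consists of $m$ quartets drawn uniformly from an unknown tree. Snir and Yuster gave a $0.425$-approximation for this problem [14]. They then showed that for $m\ge C(\epsilon)n^2\log n$ an expected $1-\epsilon$ fraction can be satisfied in time $(1/\epsilon)^{O(1/\epsilon)}m$ [15].

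The strongest subsequent result we know is due to Arvanitakis, Chatziafratis, Luo and Makarychev [3]. From $\mathrm{poly}(1/\epsilon)\,n$ samples, in time $(1/\epsilon)^{O(1/\epsilon)}\mathrm{poly}(n)$, they find a tree that agrees with the unknown one on a $1-\epsilon$ fraction of all quartets. This yields an approximation scheme for sampled-MQC, and it tolerates random errors. They also show that recovering the unknown tree exactly requires $\Omega(n^3)$ samples.

These algorithms approximate the unknown tree and give up on the quartets that the approximation misses. Our main result is that no quartet needs to be given up: the theorem of [15] holds with $\epsilon=0$, with high probability, for the same order of sample size and still in linear time. The same method gives an approximation scheme for $O(\epsilon^{-2/3}n\log n)$ samples whose running time is nearly linear and does not depend on $\epsilon$.

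All our results assume an error-free sample. For fixed $\epsilon$, the scheme of [3] uses fewer samples than ours by a factor of order $\log n$.

### 1.1 Preliminaries

Throughout, $T$ is an arbitrary unrooted tree with leaf set $X$, $|X|=n$, whose internal vertices have degree three. Deleting an edge divides $X$ into two *sides*. Two sets are *separated* if they lie in opposite sides of some edge. A tree *satisfies* the quartet $ab|cd$ if it separates $\{a,b\}$ from $\{c,d\}$.

A *sample* $\mathcal Q$ consists of $m$ independent, uniformly chosen quartets satisfied by $T$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$, uniformly in $T$ and $m$, over the sample and the random choices of the algorithm. Arithmetic operations have unit cost.

Rooted trees are binary unless stated otherwise. A *cluster* is the set of leaves below a vertex, so any two clusters are nested or disjoint. The smallest cluster of $\tau$ containing $Y$ is denoted by $\langle Y\rangle_\tau$, and $\langle\emptyset\rangle_\tau=\emptyset$. The children of a cluster $H$ are $H_1$ and $H_2$, where $|H_1|\ge|H_2|$ and ties are broken once and for all.

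The tree $\tau$ satisfies the *triplet* $ab|c$ if $c\notin\langle a,b\rangle_\tau$. A *solution* of a set $R$ of triplets is a rooted tree satisfying all of them. Let $\Gamma(R,Y)$ be the graph on $Y$ that has an edge $ab$ for each $ab|c\in R$ with $a,b,c\in Y$. We use the following known result ([1, 4]; see [8] for the running time).

**Fact A.** *$R$ has a solution if and only if $\Gamma(R,Y)$ is disconnected for every $Y$ with $|Y|\ge2$. One can decide this, and find a solution, in time $O(N\log^2N)$, where $N=n+|R|$.*

The two *orientations* of $ab|cd$ are $\{ab|c,\ ab|d\}$ and $\{cd|a,\ cd|b\}$. A rooted tree, with its root suppressed, satisfies a quartet exactly when it satisfies at least one of its orientations.

**Fact B.** *If $\tau$ satisfies $ab|cd$, then the triplet of $\tau$ on any three of these leaves identifies an orientation that $\tau$ satisfies.*

To see this, let the three leaves be $a,b,c$. If their triplet is not $ab|c$, the first orientation fails, so the second holds. If it is $ab|c$, the first holds. Otherwise we would have $d\in\langle a,b\rangle_\tau\subset\langle c,d\rangle_\tau$, and both would fail.

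We can now state our results. In all three, $\mathcal Q$ is an error-free uniform sample of $m$ quartets of $T$, and $C$ is a sufficiently large absolute constant.

**Theorem 1.1.** *If $m\ge Cn^2\log n$, then a randomized $O(m)$ time algorithm constructs w.h.p. a tree that satisfies all of $\mathcal Q$.*

**Theorem 1.2.** *For every $m$, a randomized algorithm with running time $O(m)+2^{O(n^2\log^2n/m)}n^{O(1)}$ constructs w.h.p. a tree that satisfies all of $\mathcal Q$.*

**Theorem 1.3.** *Let $0<\epsilon\le1$, possibly depending on $n$. If $m\ge C\epsilon^{-2/3}n\log n$, then a randomized $O(m+n\log^5n)$ time algorithm constructs w.h.p. a tree that satisfies at least $(1-\epsilon)m$ elements of $\mathcal Q$. The algorithm does not depend on $\epsilon$.*

By Fact A it suffices to orient the quartets compatibly. We first find a central split of $T$. Quartets with three leaves on one side of it are random rooted triplets, and we prove that *every* solution of these triplets resembles $T$ at all scales. This orients almost the whole sample. For the remaining quartets we do not try to find the true orientations. We show that the constraints among them have small treewidth, and find some compatible choice by dynamic programming. The general plan of a spectral start, a combinatorial refinement and a final exhaustive step goes back to Alon and Kahale [2].

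Section 2 develops the required facts about rooted trees. Section 3 presents and analyzes the algorithm, and Section 4 contains some remarks.

## 2 Faithful trees

In this section $\pi,\sigma,\tau$ are rooted trees on a common set of at most $n$ leaves, and $g>0$.

### 2.1 Heavy clusters and trunks

**Definition 1.** A cluster $H$ of $\sigma$ is *heavy* if $|H_1||H_2|>3g$. For any cluster $H$, let $H^+$ be the largest cluster of $\sigma$ that contains $H$ and has $|H|(|H^+|-|H|)\le g$. The tree $\tau$ is *$g$-faithful to $\sigma$* if

1. $\langle H\rangle_\tau\subseteq H^+$ for every cluster $H$ of $\sigma$, and
2. every heavy cluster of $\sigma$ is a cluster of $\tau$.

By the first condition, the children of a heavy cluster are also clusters of $\tau$. Every tree is faithful to itself.

**Definition 2.** Let $H$ be a non-heavy cluster of $\sigma$ with $h=|H|\ge2$. If $h^2\le12g$, its *trunk* $\mathrm{tr}(H)$ is empty. Otherwise, walk down from $H$, always moving to the larger child. Then $\mathrm{tr}(H)$ is the first cluster $S$ that is heavy or has $|S|(h-|S|)>g$.

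**Lemma 2.1.** *The trunk is well defined and has the following properties.*

*(a) $h\,|H\setminus\mathrm{tr}(H)|\le12g$, and a nonempty trunk has more than $h/3$ leaves.*

*(b) If $\tau$ is $g$-faithful to $\sigma$, then $\langle\mathrm{tr}(H)\rangle_\tau\subseteq H_1$.*

*(c) If $L\subseteq H$ is a cluster with $|L|\ge2$ and $L\not\subseteq\mathrm{tr}(H)$, then $L$ is not heavy and $\mathrm{tr}(L)\subseteq\mathrm{tr}(H)$.*

*Proof.* A cluster of size at most $\sqrt{12g}$ is never heavy, so everything is clear if $h^2\le12g$. Assume $h^2>12g$.

Each step of the walk at most halves the size. The first cluster $S$ of size at most $2h/3$ therefore has $|S|>h/3$ and $|S|(h-|S|)\ge2h^2/9>g$. So the walk stops there or earlier. Let $S=\mathrm{tr}(H)$ and let $P$ be its parent. Since the walk did not stop at $P$,
$$|S|(h-|S|)\le|P|(h-|P|)+|P_1||P_2|\le4g.$$
This gives (a).

For (b), either $S$ is heavy and $\langle S\rangle_\tau=S$, or $S^+$ is a proper subset of $H$ and hence lies in $H_1$.

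For (c), if $L$ avoids $S$ then $|L|^2\le12g$ by (a), and we are done. Otherwise $L\supsetneq S$, so the walk passed through $L$, and $L$ is not heavy. If its trunk is nonempty, it is found by a walk along the same path with a stricter stopping rule. $\square$

The next lemma allows a known tree $\sigma$ to replace an unknown tree $\pi$.

**Lemma 2.2.** *If $\sigma$ and $\tau$ are $g$-faithful to $\pi$, then $\tau$ is $14g$-faithful to $\sigma$.*

*Proof.* Notions in $\pi$ refer to the parameter $g$. Let $S$ be a cluster of $\sigma$ with $|S|\ge2$, and let $K=\langle S\rangle_\pi$. Then $S$ meets both children of $K$. We claim that
$$\begin{aligned}&\text{if $K$ is heavy, then } S=K;\\ &\text{otherwise, } \mathrm{tr}(K)\subseteq S\ \text{ or }\ \mathrm{tr}(K)\cap S=\emptyset.\end{aligned}\tag{1}$$
In the first case $K_1$ and $K_2$ are clusters of $\sigma$, so $S$ contains both. In the second case $\langle\mathrm{tr}(K)\rangle_\sigma\subseteq K_1$ does not contain $S$, so it is contained in $S$ or disjoint from it.

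If $S\neq K$, then by (1) one of $S$ and $K\setminus S$ lies in $K\setminus\mathrm{tr}(K)$. Hence $|S|(|K|-|S|)\le12g$ in all cases. Passing from $K$ to $K^+$, and then to $\langle K^+\rangle_\sigma$, adds at most $g/|S|$ leaves each time. The resulting cluster of $\sigma$ contains $\langle S\rangle_\tau$ and has at most $|S|+14g/|S|$ leaves. This proves the first condition of Definition 1.

Now let $S$ be heavy for the parameter $14g$. The first condition, applied with $\tau=\pi$, shows that $S_1$ and $S_2$ are clusters of $\pi$. They lie in different children of $K$, so $K$ is heavy. Thus $S=K$ by (1), and $S$ is a cluster of $\tau$. $\square$

### 2.2 Random triplets force faithfulness

**Lemma 2.3.** *Let $R$ contain each triplet of $\pi$ independently with probability $1-e^{-\lambda}$, and suppose $\lambda g\ge60\ln n$. With probability $1-O(n^{-6})$, every solution of $R$ is $g$-faithful to $\pi$.*

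*Proof.* Fix a cluster $D$ of $\pi$ of size $s\ge2$ and a leaf $c\notin D^+$. List $\langle D\cup\{c\}\rangle_\pi\setminus D$ as $z_1,\dots,z_t=c$, so that the clusters $\langle D\cup\{z_i\}\rangle_\pi$ are nondecreasing. Since $c\notin D^+$, we have $st>g$. Put $u=\lceil t/2\rceil$. We define two random graphs.

The first has vertex set $D$, and joins $x$ and $y$ if $xy|z_i\in R$ for some $i\le u$. It is disconnected with probability at most
$$\sum_{1\le j\le s/2}n^je^{-\lambda stj/4}=O(n^{-14}).$$

The second has vertices $1,\dots,t$. For $j>i$ it has an arc $j\to i$ if $R$ contains the triplet on $\{x,z_i,z_j\}$ for some $x\in D$. The arcs are absent independently, each with probability $\theta=e^{-\lambda s}$. We bound the probability that $t$ does not reach a given $i\le u$, using the waiting time description of reachability from [13]. We may assume $t\ge2$, so that $t-i\ge t/3$.

Scan the vertices $t-1,\dots,i+1$, and let $F$ count those not reachable from $t$. While exactly $k$ vertices have been reached, counting $t$ itself, the next one is missed with probability $\theta^k$. So $F$ is dominated by a sum of independent variables $F_1,\dots,F_n$ with $\Pr[F_k=j]=(1-\theta^k)\theta^{kj}$. Concavity of $x\mapsto1-\theta^x$ gives
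$$\mathbb E\,\theta^{-F/2}\le\prod_{k=1}^n\frac{1-\theta^k}{1-\theta^{k-1/2}}\le\prod_{k=1}^n\frac{k}{k-1/2}\le2n.$$
The probability that $i$ is not reached is therefore
$$\mathbb E\,\theta^{t-i-F}\le\mathbb E\,\theta^{(t-i-F)/2}\le2ne^{-\lambda st/6}\le2n^{-9}.$$
By a union bound, with probability $1-O(n^{-6})$ the following holds for all $D$ and $c$: the first graph is connected, and in the second $t$ reaches every $i\le u$.

Let $\tau$ be any solution and let $S=\langle D\rangle_\tau$. Some edge $xy$ of the first graph joins the two children of $S$. Its triplet $xy|z_i$ shows that $z_i\notin S$ for some $i\le u$.

On the other hand, consider an arc $j\to j'$ witnessed by $x\in D$. We have $z_{j'}\in\langle x,z_j\rangle_\pi$, and $\tau$ agrees with $\pi$ on these three leaves. So $z_j\in S$ implies $z_{j'}\in S$. Since $t$ reaches $i$, we conclude that $c\notin S$. This proves the first condition of Definition 1.

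Finally, let $D$ be heavy and $c\notin D$. Except with probability at most $e^{-3\lambda g}$, there is a triplet $xy|c\in R$ with $x\in D_1$ and $y\in D_2$. By the first condition, $D_1$ and $D_2$ are clusters of $\tau$. Hence $\langle x,y\rangle_\tau$ contains $D$ and omits $c$. A union bound gives the second condition. $\square$

### 2.3 Windows

**Definition 3.** A *window* of a rooted tree is a pair $(K,K')$, where $K$ is a cluster and $K'\subseteq K$ is a cluster or is empty. Its *fringe* is $K\setminus K'$ and its *area* is $|K||K\setminus K'|$. A set $Y$ *fits* the window if $Y\subseteq K$ and $|Y\cap K'|\le1$.

**Lemma 2.4.** *Consider the windows of area at most $\Lambda$ in a given tree. Each is fitted by at most $\Lambda^2$ sets of size four. For $j=3,4$, at most $n(6\Lambda)^{(j-1)/2}$ sets of size $j$ fit at least one of them.*

*Proof.* The first claim follows from $|K||K\setminus K'|^3\le\Lambda^2$.

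For the second, fix a leaf $z$ and consider those windows whose fringe contains $z$. Let $F$ be the union of their fringes, and let $(K,K')$ be one of them with $k=|K|$ largest. Then all of them lie inside $K$. We claim that $k|F|\le6\Lambda$.

This is clear if $k^2\le6\Lambda$. Otherwise $|K'|>5k/6$. For any of these windows $(L,L')$, the cluster $L$ contains $z$, so it either avoids $K'$ or contains it. In the former case the fringe lies in $K\setminus K'$. In the latter case
$$|K\setminus L'|\le\frac\Lambda k+\frac{6\Lambda}{5k}<\frac{3\Lambda}k<\frac k2.$$
The clusters $L'$ of the latter kind, which include $K'$, are therefore nested. The set $F$ avoids the smallest of them, so $|F|\le3\Lambda/k$, proving the claim.

A $j$-set that fits a window has $j-1$ leaves in its fringe. Taking $z$ to be one of them leaves at most $k|F|^{j-2}\le(6\Lambda)^{(j-1)/2}$ choices for the rest. $\square$

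From now on $G=14g$, and heavy clusters and trunks **of $\sigma$** refer to the parameter $G$.

**Lemma 2.5.** *Let $\sigma$ be $g$-faithful to $\pi$, and let $(H,S)$ be a window of $\sigma$ with $|H|\ge2$ and area at most $48G$. There is a window of $\pi$ of area at most $864G$ that is fitted by every set fitting $(H,S)$.*

*Proof.* Put $h=|H|$ and $K=\langle H\rangle_\pi$. If $K$ is not heavy and its trunk avoids $H$, take $(K,\mathrm{tr}(K))$. Otherwise (1) and Lemma 2.1(a) give $|K|\le3h$ and $|K||K\setminus H|\le12g$.

If $|S|\le h/2$, then $h^2\le96G$, and $(K,\emptyset)$ has area at most $864G$.

Suppose $|S|>h/2$. By Lemma 2.2, $\pi$ is $G$-faithful to $\sigma$. Let $K'=S$ if $S$ is heavy, and $K'=\langle\mathrm{tr}(S)\rangle_\pi$ otherwise. Then $K'$ is empty or a cluster of $\pi$. By Lemma 2.1, $K'\subseteq S$ and $|S\setminus K'|\le24G/h$. So $(K,K')$ has area at most $12g+3(48G+24G)<864G$. $\square$

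### 2.4 Open quartets

**Definition 4.** A set $Y$ of three leaves is *firm* if $H=\langle Y\rangle_\sigma$ is heavy, or if two of its leaves lie in $\mathrm{tr}(H)$. A quartet is *open* if none of its four triples is firm.

Every tree that is $G$-faithful to $\sigma$ agrees with $\sigma$ on all firm triples. If $H$ is heavy, this is because its children are clusters of both trees. Otherwise the third leaf lies in $H_2$, and Lemma 2.1(b) applies.

A triple that is not firm fits the window $(H,\mathrm{tr}(H))$, whose area is at most $12G$. Likewise, let $q$ be an open quartet, which we identify with its leaf set, and let $H=\langle q\rangle_\sigma$. Then $H$ is not heavy and $q$ fits $(H,\mathrm{tr}(H))$, since otherwise $q$ would contain a firm triple.

All trunks can be found in $O(n\log n)$ time, by binary search along the paths of larger children. Firmness can then be tested in constant time by lowest common ancestor queries [9].

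Fix a collection $\mathcal Q_0$ of open quartets. The *bag* $\mathcal B(H)$ of a cluster of $\sigma$ is empty if $H$ is heavy or a singleton. Otherwise
$$\mathcal B(H)=\{q\in\mathcal Q_0:\ |q\cap H|\ge3,\ \ q\cap H\not\subseteq\mathrm{tr}(H)\}.$$
The clusters containing at least three leaves of $q$ form a chain. Denote the smallest by $\mathrm{low}(q)$.

**Lemma 2.6.**

*(a) The clusters whose bags contain $q$ form a path going up from $\mathrm{low}(q)$.*

*(b) For each bag there are two windows of $\sigma$, of area at most $48G$, such that each quartet in the bag fits one of them.*

*(c) Let $R$ be a set of triplets all of whose solutions are $G$-faithful to $\sigma$. Choose an orientation of every quartet in $\mathcal Q_0$. Suppose that for each $H$, the set $R$ together with the orientations chosen in $\mathcal B(H)$ has a solution. Then $R$ together with all the chosen orientations has a solution.*

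*Proof.* (a) At most one leaf of $q$ lies in the trunk of $\langle q\rangle_\sigma$. By Lemma 2.1(c), $q$ belongs to the bag of every cluster from $\mathrm{low}(q)$ up to $\langle q\rangle_\sigma$. If $q\in\mathcal B(H)$ for a larger $H$, then $q\not\subseteq\mathrm{tr}(H)$. Lemma 2.1(c), applied to $H$, puts $q$ in every bag from $\langle q\rangle_\sigma$ up to $H$.

(b) First consider the quartets $q\in\mathcal B(H)$ with $q\subseteq H$, and write $L=\langle q\rangle_\sigma$. Either $L$ avoids $\mathrm{tr}(H)$, or $L\supsetneq\mathrm{tr}(H)\ne\emptyset$. In the second case $|L|>|H|/3$, the quartet has at most one leaf in $\mathrm{tr}(L)$, and
$$|H\setminus\mathrm{tr}(L)|\le\frac{12G}{|H|}+\frac{12G}{|L|}\le\frac{48G}{|H|}.$$
These trunks and $\mathrm{tr}(H)$ are nested, since each is empty or lies on the path of larger children below $H$. If $S$ is the smallest, all the quartets considered fit $(H,S)$.

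Each remaining $q\in\mathcal B(H)$ has $\langle q\rangle_\sigma\supsetneq H$. Let $H^*$ be the largest of these clusters. The quartet defining $H^*$ has three leaves in $H$ and at most one in $\mathrm{tr}(H^*)$, so $H\not\subseteq\mathrm{tr}(H^*)$. Hence every remaining quartet is contained in $H^*$ but not in its trunk. The previous paragraph, applied to $H^*$, gives the second window.

(c) Let $R'$ consist of $R$ and all the chosen orientations. By Fact A, it suffices to show that $\Gamma(R',Y)$ is disconnected whenever $|Y|\ge2$. Let $H=\langle Y\rangle_\sigma$, and let $\tau$ be a solution of $R$ together with the orientations in $\mathcal B(H)$. The children of $\langle Y\rangle_\tau$ cut $Y$ into two nonempty parts. An edge $ab$ crosses this cut only if $Y\subseteq\langle a,b\rangle_\tau$. We show that this never happens.

Let $ab|c\in R'$ with $a,b,c\in Y$. If $\tau$ satisfies it, then $\langle a,b\rangle_\tau$ omits $c$. Otherwise the triplet comes from an open quartet outside $\mathcal B(H)$, and there are two cases.

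- If $H$ is heavy, the non-firm triple $\{a,b,c\}$ lies in one child of $H$. That child is a cluster of $\tau$ and does not contain $Y$.
- If $H$ is not heavy, then $a,b\in\mathrm{tr}(H)$. So $\langle a,b\rangle_\tau\subseteq H_1$, which does not contain $Y$. $\square$

## 3 Proof of the main result

We may assume $m\le n^5$, because the first $n^5$ samples w.h.p. include every quartet of $T$. Until Section 3.5 we also assume $m\ge C_1n\log n$, where $C_1$ is a large absolute constant. Put
$$\delta=\frac{n\log n}{m},\qquad\beta=\frac1{3000},\qquad\gamma=\frac\beta4,\qquad k=\lfloor m/3\rfloor.$$
We take three disjoint blocks of $k$ samples. The first is used to find an outgroup, the second to find a central split, and the third to orient the quartets.

### 3.1 OUTGROUP

**Lemma 3.1.** *From $O(n\log n)$ samples, in time $O(n\log^3n)$, one can find w.h.p. two sets $W$ and $I$ that are separated in $T$, such that $|W|\ge\gamma n$ and $I$ contains a side $J$ of $T$ with $|J|\ge0.9n$.*

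The proof counts how often two leaves are on opposite sides of a quartet. This statistic is used in [15], and Rhodes [12] showed how it yields edge lengths on $T$. Extracting a small subtree from pair statistics of a sparse sample is an idea of [3]. We replace their semidefinite program by a standard low rank estimate, in the manner of [6].

*Proof.* For distinct leaves $x,y$, let $P$ range over the leaf sets of the subtrees hanging off the path from $x$ to $y$. Define
$$\rho(x,y)=n^{-2}\sum_P|P|(n-|P|),\qquad\rho(x,x)=0.$$
At each internal vertex, with branch sizes $a,b,c$, give the half-edge toward the first branch length $bc/n^2$, and similarly for the others. Then $\rho$ is the resulting path metric, and $\rho\le1$.

For this proof, root $T$ at a vertex whose three branches each have at most $n/2$ leaves. Let $s(x,y)$ be the fraction of leaves below the lowest common ancestor of $x$ and $y$, with $s(x,x)=0$. Then
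$$s(x,y)/3\le\rho(x,y)\le2s(x,y).\tag{2}$$
Indeed, if the ancestor is not the root, then $s\le1/2$. The leaves not below it contribute $s(1-s)$ to $\rho$, and the others contribute at most $s$. If the ancestor is the root, then every $|P|\le n/2$, so $\rho\ge(n-2)/(2n)$.

*Estimating $\rho$.* Take $\ell=\lceil C_0n\log n\rceil$ samples, with $C_0$ a large constant. Let $M(x,y)$ be $2\binom n4/(\ell n^2)$ times the number of them having $x$ and $y$ on opposite sides. Exactly $n^2\rho(x,y)/2-(n-2)$ quartets of $T$ have this property. So each entry of $\mathbb EM$ is within $2/n$ of the corresponding entry of $\rho$.

The matrix Bernstein inequality [17] states that independent centered symmetric $n\times n$ matrices $Y_i$, with $\|Y_i\|\le L$ and $\|\sum\mathbb EY_i^2\|\le v$, satisfy
$$\Pr\Big[\big\|\textstyle\sum Y_i\big\|\ge u\Big]\le2n\exp\Big(-\frac{u^2/2}{v+Lu/3}\Big).$$
Before scaling, each sample contributes the adjacency matrix of a 4-cycle on its leaves. We may therefore take $L=4$ and $v=16\ell/n$. For any fixed $r$, the choice $u=\ell/(rn)$ gives $\|M-\rho\|\le n/r$ w.h.p., provided $C_0$ is large enough.

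As a nonnegative combination of cut metrics, the matrix $\rho$ is negative semidefinite on vectors of sum zero. So it has at most one positive eigenvalue, which is at most $n$. Its trace is zero, so its singular values sum to at most $2n$. Its best rank $r$ approximation $\rho_r$ thus satisfies
$$\|\rho-\rho_r\|\le2n/r,\qquad\|\rho-\rho_r\|_F\le2n/\sqrt r.$$
In particular, the $(r+1)$st singular value of $M$ is at most $3n/r$.

For fixed $r$, simultaneous iteration [11, Theorem 1] finds a factored matrix $\widehat M$ of rank at most $r$ such that, with probability at least $0.99$, $\|M-\widehat M\|$ is at most twice that singular value. Since $M$ has $O(\ell)$ nonzero entries, this takes time $O(\ell\log n)$. On success, $\widehat M-\rho_r$ has rank at most $2r$ and norm at most $9n/r$, so $\|\widehat M-\rho\|_F\le15n/\sqrt r$. Fix $r$ so that this implies
$$\|\widehat M-\rho\|_F^2\le\beta^5n^2/64.\tag{3}$$

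*One trial.* Compute $\widehat M$, choose a random leaf $x$, and put $U=\{y:\widehat M(x,y)\le2\beta\}$. Reject if $|U|<\beta n/8$. Let $M'$ be defined like $M$ from another $\ell$ samples. Let $f(z)$ and $\hat f(z)$ be the averages over $y\in U$ of $\rho(z,y)$ and $M'(z,y)$, respectively. Put
$$W=\{z:\hat f(z)\le6\beta\},\qquad I=\{z:\hat f(z)>92\beta\},$$
and accept if $|W|\ge\gamma n$.

We perform $O(\log n)$ trials with the same $M$ and $M'$. The sets $U$ are independent of $M'$, and one sample contributes $O(n/\ell)$ to $\hat f(z)$. By Chernoff's inequality, w.h.p. $|\hat f(z)-f(z)|\le\beta$ for all $z$ in all trials. Assume this from now on.

*Some trial accepts.* By descending through largest children, we find a cluster $D$ with $\beta n/4\le|D|\le\beta n/2$. By (2), $\rho\le\beta$ on $D$. If (3) holds, then for at least half of the leaves $x\in D$, row $x$ of $\widehat M$ has at most $\beta^2n/8$ entries with error above $\beta$. For such an $x$ we have $|U|\ge\beta n/8$ and $f(x)\le4\beta$. Then $f\le5\beta$ on $D$, so $D\subseteq W$. Each trial obtains (3) and such an $x$ with constant probability, so w.h.p. one of them accepts.

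*An accepted trial is correct.* Fix $w\in W$. The triangle inequality gives $|f(z)-\rho(w,z)|\le f(w)\le7\beta$, so $|\hat f(z)-\rho(w,z)|\le8\beta$. By (2),

- $s(w,z)\le42\beta$ for $z\in W$;
- $s(w,z)>42\beta$ for $z\in I$;
- $s(w,z)\le300\beta=0.1$ for $z\notin I$.

For $1/n\le\alpha<1$, the set $\{z:s(w,z)\le\alpha\}$ is a side with at most $\alpha n$ leaves. Taking $\alpha=42\beta$ separates $W$ from $I$. Taking $\alpha=0.1$ gives the complement of $J$. $\square$

### 3.2 SIEVE$(I,W)$

Let $I$ and $W$ be any two separated sets with $|W|\ge\gamma n$. Fix $w\in W$. Let $T_I$ be the rooted tree whose clusters are the nonempty sets $K\cap I$, where $K$ is a side of $T$ avoiding $w$. It does not depend on the choice of $w\in W$. A sample $ab|cw$ with $a,b,c\in I$ and $w\in W$ *yields* the triplet $ab|c$ of $T_I$. Put
$$g(j)=\frac{5n^3\ln n}{\gamma j},\qquad g=g(k),\qquad G=14g=O(\delta n^2).$$

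**Lemma 3.2.** *From $k$ samples independent of $I$ and $W$, in time $O(k+n\log^5n)$, one can find w.h.p. a set of $O(n\log^2n)$ triplets of $T_I$, all of whose solutions are $g$-faithful to $T_I$.*

*Proof.* Let $j\ge n$. A Poisson number of samples with mean $j/2$ yields each triplet independently with probability $1-e^{-\lambda}$, where
$$\lambda=\frac{j|W|}{2\binom n4}\ge\frac{12\gamma j}{n^3}.$$
The Poisson number exceeds $j$ with probability $e^{-\Omega(j)}$. By Lemma 2.3, with probability $1-O(n^{-6})$, all solutions of the triplets yielded by the first $j$ samples are $g(j)$-faithful to $T_I$.

To keep few triplets we use sampling and filtering, in the spirit of Clarkson [7]. For $j=n,2n,4n,\dots$, ending at $j=k$, we maintain a subset $R$ of the triplets yielded by the first $j$ samples that has the same solutions as all of them. For $j=n$ we keep them all.

In each round, compute a solution $\sigma$ of $R$ and read the next $\min(j,k-j)$ samples. Add a yielded triplet only if its triple is not firm in $\sigma$ for the parameter $14g(j)$. By Lemma 2.2, all solutions of $R$, including $T_I$, agree on the firm triples. So the discarded triplets are redundant.

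By Lemma 2.4 there are $O(ng(j))$ non-firm triples. A new sample is therefore retained with probability $O(g(j)/n^2)=O(n\log n/j)$. By Chernoff's inequality, w.h.p. each of the $O(\log n)$ rounds adds $O(n\log n)$ triplets. Each sample costs constant time, and each use of Fact A costs $O(n\log^4n)$. $\square$

### 3.3 SPLIT

**Definition 5.** A *near-split* $(A,B,Z)$ consists of a partition $X=A\cup B$ and a set $Z\subseteq X$ such that

1. $A$ is separated from $B\setminus Z$, and $B$ is separated from $A\setminus Z$;
2. $|A\setminus Z|\ge n/4$, $|B\setminus Z|\ge n/4$, and $|Z|\le8G/n$.

**Lemma 3.3.** *A near-split can be found w.h.p. from the first two blocks in time $O(m+n\log^5n)$.*

*Proof.* Apply Lemma 3.1 to the first block and SIEVE$(I,W)$ to the second. Let $\sigma$ be a solution of the resulting triplets. By Lemma 2.2, $T_I$ is $G$-faithful to $\sigma$. Choose a cluster $S$ of $\sigma$ with $n/4\le|S|\le n/2$. Using the parameter $G$, set
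$$A=S^+,\qquad B=X\setminus A,\qquad Z=A^+\setminus S.$$
Then $|Z|\le8G/n$, which is at most $n/10$ for large $C_1$. This gives the size conditions.

By faithfulness, $T_I$ has a cluster between $S$ and $A$, and another between $A$ and $A^+$. Each has the form $K\cap I$, with $K$ a side avoiding $w$, and has between $n/4$ and $0.6n$ leaves. The sides $K$ and $J$ intersect and both avoid $w$, so they are nested. Since $J\subseteq I$ and $|J|\ge0.9n$, we must have $K\subseteq J$. Thus the two clusters are themselves sides of $T$, and they provide the two separations. $\square$

A near-split determines a rooted tree $\pi$ on $X$. The children of its root are $A$ and $B$, and they carry the trees $T_A$ and $T_B$, defined using the outgroups $B\setminus Z$ and $A\setminus Z$.

**Lemma 3.4.** *The tree $\pi$ satisfies every quartet of $T$ that has at most one leaf in $Z$.*

*Proof.* By symmetry, assume the quartet avoids $Z\cap B$. The claim is clear if it lies within $A$ or within $B$. If it has two leaves in each, use the separation of $A$ from $B\setminus Z$. If it has three leaves in $A$, use the definition of $T_A$. If it has three leaves in $B$, the same separation lets us replace its fourth leaf by a leaf of $A\setminus Z$ without changing its topology. The definition of $T_B$ then applies. $\square$

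### 3.4 ORIENT$(A,B,Z)$

The argument of this procedure is a near-split that is independent of the third block. Run SIEVE$(A,B\setminus Z)$ and SIEVE$(B,A\setminus Z)$ on that block. Choose $a_0\in A$ and $b_0\in B$. Let $R$ consist of the two outputs, together with the triplets $a_0a|b_0$ and $b_0b|a_0$ for all other $a\in A$ and $b\in B$.

The added triplets force $A$ and $B$ to be the children of the root. So $\pi$ is a solution of $R$, and w.h.p. every solution is $g$-faithful to $\pi$. Compute one solution $\sigma$. By Lemma 2.2, every solution is $G$-faithful to $\sigma$.

Now scan **all $m$** input quartets. Set aside those with at least two leaves in $Z$. Every other quartet $q$ is satisfied by $\pi$, and is treated as follows.

1. If all four triples of $q$ are firm, do nothing. Every solution of $R$ agrees with $\pi$ on these triples, and so satisfies $q$.
2. If some but not all are firm, then $\sigma$ reveals a triplet of $\pi$ inside $q$. Using Fact B, add to $R$ an orientation of $q$ that $\pi$ satisfies.
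3. If $q$ is open, place it in $\mathcal Q_0$.

At the end, $\pi$ is still a solution of $R$. Every solution is $G$-faithful to $\sigma$, and satisfies all quartets that were neither set aside nor placed in $\mathcal Q_0$. The procedure takes time $O(m+n\log^5n)$.

#### 3.4.1 Analysis

Let $\omega$ be the size of the largest bag defined by $\sigma$ and $\mathcal Q_0$.

**Lemma 3.5.** *W.h.p., $|R|=O(n\log^2n)$ and $|\mathcal Q_0|=O(m\delta^{3/2}+\log n)$, while $\omega$ and the number of quartets set aside are both $O(m\delta^2+\log n)$. If $m\ge Cn^2\log n$, then moreover $Z=\emptyset$ and $2^\omega\le n^{1/10}$.*

*Proof.* Since $\sigma$ depends on the sample, we count quartets in families that depend only on $T$ and the near-split, and take a union bound over all near-splits.

Let $\zeta=8G/n=O(\delta n)$. A near-split is determined by $Z\cap A$, $Z\cap B$, and a side of $T$ lying between $A\setminus Z$ and $A$. So there are at most $4n(2n+1)^\zeta$ of them. The tree $\pi$ of each has at most $4n^2$ windows.

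Let $\Lambda=864G=O(\delta n^2)$, and consider only windows of $\pi$ with area at most $\Lambda$. For a fixed near-split, the bound on $|Z|$ and Lemma 2.4 give the following estimates.

| Quartets | Expected number in $\mathcal Q$ |
|---|---|
| with at least two leaves in $Z$ | $O(m\delta^2)$ |
| containing a triple that fits some window | $O(m\delta)$ |
| fitting some window | $O(m\delta^{3/2})$ |
| fitting one specified window | $O(m\delta^2)$ |

A binomial variable with mean at most $\mu$ is at least $u$ with probability at most $(e\mu/u)^u$. The logarithm of the total number of counts is
$$O((\zeta+1)\log n)=O(m\delta^2+\log n).$$
So w.h.p. all counts are simultaneously of the order shown in the table, up to an additive $O(\log n)$.

By Lemma 2.5, the second row includes all quartets of type 2, and the third includes $\mathcal Q_0$. Note that $m\delta=n\log n$. By Lemmas 2.5 and 2.6(b), each bag is covered by two families from the last row. This proves the first assertion.

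If $m\ge Cn^2\log n$, then $\delta\le1/(Cn)$. For large $C$ this gives $\zeta<1$, so $Z=\emptyset$. The last row then involves at most $16n^3$ counts, each with mean $O(C^{-1}\log n)$. For large $C$, each reaches $u=\frac1{20}\log_2n$ with probability at most $n^{-4}$. Hence w.h.p. $\omega\le2u$. $\square$

### 3.5 Constructing the tree

**Lemma 3.6.** *After a successful run of ORIENT with $|R|=O(n\log^2 n)$, a solution of $R$ that satisfies all of $\mathcal Q_0$ can be found in time $(|\mathcal Q_0|+1)\,2^\omega\,n\,(\omega+\log n)^{O(1)}$.*

*Proof.* Mark every cluster $\mathrm{low}(q)$ with $q\in\mathcal Q_0$, and every cluster both of whose children contain such a cluster. At most $2|\mathcal Q_0|$ clusters are marked. By Lemma 2.6(a), the nonempty bag of an unmarked cluster is contained in the bag of one of its children. So every nonempty bag is contained in the bag of a marked cluster.

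For each marked $H$, list the at most $2^\omega$ ways to orient $\mathcal B(H)$. Call one *feasible* if together with $R$ it has a solution, and test this by Fact A.

We look for a choice of orientations for $\mathcal Q_0$ that is feasible at every marked cluster. Such a choice exists, since $\pi$ satisfies $R$ and $\mathcal Q_0$. By Lemma 2.6(a), the bags form a tree decomposition of this constraint problem, so the usual dynamic program finds one. Explicitly, process $\sigma$ from the leaves up. Retain a choice for $\mathcal B(H)$ if it agrees with some retained choice at each child and, when $H$ is marked, is feasible. Then trace back from the root.

By Lemma 2.6(c), $R$ together with the chosen orientations has a solution, and Fact A finds it. There are at most $2|\mathcal Q_0|2^\omega$ feasibility tests, each on $O(n\log^2n+\omega)$ triplets. The dynamic program has fewer than $2n$ tables, each of size at most $2^\omega$. The time bound follows. $\square$

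In each of the following proofs we suppress the root of the output. We also stop any run that exceeds its time bound.

*Proof of Theorem 1.1.* Find a near-split, run ORIENT, and apply Lemma 3.6. By Lemma 3.5 we have $Z=\emptyset$, so no quartet is set aside and the output satisfies all of $\mathcal Q$. Also $|\mathcal Q_0|=O(\sqrt n\log n)$ and $2^\omega\le n^{1/10}$. The total time is
$$O(m+n\log^5n)+n^{8/5}\log^{O(1)}n=O(m).\qquad\square$$

*Proof of Theorem 1.2.* Note that $m\delta^2=n^2\log^2n/m$. If $m<C_1n\log n$, the stated time suffices to examine all $2^{O(n\log n)}$ trees.

Otherwise find a near-split $(A,B,Z)$. There are $2^{|Z|}=2^{O(m\delta^2)}$ partitions $(A',B')$ that agree with $(A,B)$ outside $Z$. At least one of them consists of the two sides of an edge of $T$. Fix such a partition for the analysis. Then $(A',B',\emptyset)$ is a near-split independent of the third block. For it, ORIENT and Lemma 3.6 w.h.p. satisfy all of $\mathcal Q$, in time $2^{O(m\delta^2)}n^{O(1)}$ by Lemma 3.5. The algorithm tries every partition with this time limit, and checks each resulting tree against $\mathcal Q$. $\square$

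*Proof of Theorem 1.3.* If Theorem 1.1 applies, use it. Otherwise $m=O(n^2\log n)$, so $m\delta^{3/2}=\Omega(\sqrt n\log n)$. Find a near-split, run ORIENT, and output any solution of $R$. It can violate only the quartets that were set aside or placed in $\mathcal Q_0$. By Lemma 3.5 there are $O(m\delta^{3/2})$ of these. Since $\delta\le\epsilon^{2/3}/C$, this is at most $\epsilon m$ for large $C$. $\square$

## 4 Discussion

Our algorithms fit the sample more accurately than any algorithm can estimate $T$. To see this, let $n\le m\le c'n^3$ and $s=\lfloor c\sqrt{n^3/m}\rfloor$, for small constants $c$ and $c'\ll c^2$. Let $T$ have $\lfloor n/s\rfloor$ disjoint pendant subtrees with $s$ leaves each, and permute the labels within each at random. Call a leaf *touched* if it belongs to a sampled quartet having at least three leaves in its subtree. This has probability $O(ms^2/n^3)\le1/6$.

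Permuting the untouched leaves of a subtree does not change the sample. So, given the sample, any three of them have a uniformly random triplet. Every algorithm therefore disagrees with $T$ on an expected $\Omega(s^2/n^2)=\Omega(n/m)$ fraction of all quartets. By contrast, Theorem 1.1 violates none of the sample, and Theorem 1.3 violates an $o(n/m)$ fraction of it once $m/(n\log^3n)\to\infty$.

We have not optimized the constants, and those in Lemma 3.1 are very large. The absence of errors is essential to our proof, since one false triplet may leave $R$ without a solution. It would be interesting to compute an optimal tree for a noisy sample of the same size.

Finally, Theorem 1.2 gives polynomial time for $m=\Omega(n^2\log n)$, and time $2^{o(n)}$ beyond reading the input as soon as $m/(n\log^2n)\to\infty$. We do not know whether all sampled quartets can be satisfied in polynomial time when $m=n^\alpha$ with $1<\alpha<2$.
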